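# MINIMAL SOLUTIONS OF SEMI-INFINITE MAX-TYPE SYSTEMS: COUNTING, STABILITY AND DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many minimal solutions are needed to describe the solution set of a system $\{\max_i a_{ti}x_i\ge b_t,\ t\in[0,1]^k\}$ in $\mathbb R^n_+$ with positive coefficients. Let $D=\lfloor kn/(k+1)\rfloor$. For Lipschitz coefficients, $O(\varepsilon^{-D})$ minimal solutions suffice for accuracy $\varepsilon$, with an extra factor $\log(1/\varepsilon)$ when $k+1$ divides $n-1$. The exponent is attained on a $C^1$-open set of systems. The set of all minimal solutions has Hausdorff dimension at most $D$ for analytic and for generic smooth coefficients. In contrast, for $n\ge3$, its largest dimension over all $C^\infty$ systems is $n-2$ if $k=1$ and $n-1$ if $k\ge2$.

**Key words:** *max-type functions, semi-infinite systems, monotonic analysis, minimal solutions, stability, Hausdorff dimension*

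**Mathematics Subject Classification:** *90C34, 90C29, 52A01, 28A78*

## 1 Introduction

In the monotonic analysis developed by Rubinov [13], closed co-normal subsets of $\mathbb R^n_+$ play the part of closed convex sets. Such a set is described from outside by max-type inequalities and from inside by its minimal points. The inner description is the useful one when an increasing function has to be minimized, and the polyblock methods of monotonic optimization [14] work with finite descriptions of this kind.

López and Vera de Serio [11] studied the outer description, that is, systems
$$\sigma=\{\langle a_t,x\rangle\ge b_t,\ t\in T\},\qquad \langle a,x\rangle:=\max_{i\in I}a_ix_i,\quad I:=\{1,\dots,n\}.$$
They characterized the solvability of $\sigma$ and the stability of its solution set $F\subset\mathbb R^n_+$, and gave error bounds. Our question is how the size of the index set $T$ limits the size of the inner description of $F$. We take $T=[0,1]^k$ and positive coefficients, and find that the answer is governed by
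$$D:=\left\lfloor\frac{kn}{k+1}\right\rfloor=n-\left\lceil\frac{n}{k+1}\right\rceil .\tag{1.1}$$

Two bounds follow from earlier work. First, a system of $m$ inequalities has $O(m^{\lfloor n/2\rfloor})$ minimal solutions, and this order is attained. This is known in the languages of unions of cubes [3], monomial ideals [2], maximal empty orthants [8] and local upper bounds [9]. After discretization, it shows that $O(\varepsilon^{-k\lfloor n/2\rfloor})$ minimal solutions describe $F$ with accuracy $\varepsilon$ when the coefficients are Lipschitz. Second, the grid argument of Papadimitriou and Yannakakis [12] gives $O(\varepsilon^{-(n-1)})$ regardless of $k$. Its continuous counterpart is that every antichain in $\mathbb R^n$ has Hausdorff dimension at most $n-1$ [6]. The number $D$ is smaller than both exponents whenever $2\le k\le n-2$. For $k=2$ and $n=30$, for instance, it is $20$ instead of $29$.

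The closest analogue we know is due to Amenta, Attali and Devillers [1]. They obtained the same exponent for the Euclidean Delaunay triangulation of a nearly uniform $\varepsilon$-sample of a $k$-dimensional polyhedron in $\mathbb R^{n-1}$. Our lower bound, like theirs and like those for finite systems, comes from a splitting into independent groups. Our upper bound assumes no polyhedral structure and uses only covering numbers.

The paper is organized as follows. Section 2 fixes the notation. Section 3 proves that Lipschitz systems need only $O(\varepsilon^{-D})$ minimal solutions, up to a logarithm when $k+1$ divides $n-1$. Section 4 shows that the exponent is attained stably under $C^1$ perturbations. Section 5 proves that $D$ bounds the dimension of the set of all minimal solutions for analytic and for generic smooth systems. Section 6 finds the exact worst-case dimension for $C^\infty$ systems, which is in general larger than $D$.

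## 2 Notation and Preliminary Results

Throughout, $n\ge2$ and $k\ge1$ are integers, $a_t\in\mathbb R^n_{++}$ and $b_t>0$. Unless otherwise stated, $T=[0,1]^k$. We call $\sigma$ continuous or Lipschitz if $t\mapsto(a_t,b_t)$ is so, and analytic if this map is real-analytic on a neighborhood of $T$. In addition:

- $\Theta^r$, for $r=1,2,\dots,\infty$, is the space of systems with $C^r$ coefficients, with the $C^r$ topology;
- $x\ge y$ and $x>y$ mean that the inequality holds in every coordinate;
- $\|\cdot\|$ is the $l^\infty$-norm, $e^i$ is the $i$-th unit vector, and $\mathbf 1=(1,\dots,1)$;
- $x_S=(x_j)_{j\in S}$ and $X_S=\{x_S: x\in X\}$ for $S\subset I$;
- $\operatorname{Min}X$ is the set of minimal elements of $X$ with respect to $\le$;
- $\dim_H$ is the Hausdorff dimension.

The *corner map* of $\sigma$ is $p(t):=(b_t/a_{ti})_{i\in I}$, and $P:=p(T)$. Every map $p:T\to\mathbb R^n_{++}$ arises in this way, with $b_t=1$. As observed in [11],
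$$F=\{x\in\mathbb R^n_+ : \text{there is no } q\in P \text{ with } q>x\}.\tag{2.1}$$
The set $F$ is closed and $F+\mathbb R^n_+=F$. Hence every solution lies above a minimal one, and $x\in F$ is minimal if and only if $x-\delta e^i\notin F$ for all $i\in I$ and $\delta>0$. If $P\subset[0,R]^n$, then $\operatorname{Min}F\subset[0,R]^n$.

**Definition 2.1.** For $\varepsilon>0$, let $\nu(\varepsilon)$ be the least cardinality of a set $E\subset\operatorname{Min}F$ such that
$$F+\varepsilon\mathbf 1\subset E+\mathbb R^n_+ .$$
Let $\mu(\varepsilon):=|\operatorname{Min}(F\cap\varepsilon\mathbb Z^n)|$ be the number of *minimal grid solutions*.

Every increasing $1$-Lipschitz function attains on such a set $E$ a value within $\varepsilon$ of its minimum over $F$. Rounding solutions up to the grid, and choosing one minimal solution below each minimal grid solution, we get
$$\nu(\varepsilon)\le\mu(\varepsilon).\tag{2.2}$$

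**Example 2.2.** Let $P\subset\mathbb R^4$ consist of the points $(1+s,2-s,3,3)$ and $(3,3,1+s,2-s)$, $s\in[0,1]$. Inside $]1,2[^4$, the set (2.1) is given by $x_1+x_2\ge3$ and $x_3+x_4\ge3$. Two segments of corners thus produce a square of minimal solutions.

Given $i\in S\subset I$ and $\rho\in\mathbb Q^{I\setminus S}$, define on $\mathbb R^{S\setminus\{i\}}$ the function
$$g(y):=\sup\{q_i: q\in P,\ q_j>y_j\ (j\in S\setminus\{i\}),\ q_j>\rho_j\ (j\notin S)\},$$
where $\sup\emptyset=0$. It is non-increasing and lower semicontinuous, and it is a constant if $S=\{i\}$. For continuous $\sigma$ we obtain countably many Borel sets
$$Z(i,S,\rho):=\{x\in\mathbb R^n: x_S\in P_S\cup\{\mathbf 0\},\ x_i=g(x_{S\setminus\{i\}})\}.$$

**Lemma 2.3.** *Let $\sigma$ be continuous, $x\in\operatorname{Min}F$ and $i\in I$.*

*(a) If $x_i>0$, there is $q\in P$ with $q\ge x$ and $q_i=x_i$.*

*(b) There are $S$ and $\rho$ with $x\in Z(i,S,\rho)$.*

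*Proof.* If $x_i=0$, take $S=\{i\}$ and $\rho$ so large that $g=0$. Let $x_i>0$. For large $m$ there is $q^m\in P$ with $q^m>x-e^i/m$, and $q^m_i\le x_i$ because $x\in F$. A subsequence converges to a point $q$ as in (a).

Put $S=\{j:q_j=x_j\}$ and choose rationals $\rho_j\in\,]x_j,q_j[$ for $j\notin S$. Then $g(x_{S\setminus\{i\}})\le x_i$ by (2.1), and the subsequence gives the opposite inequality. □

## 3 Counting Minimal Solutions

The main estimate holds for an arbitrary index set.

**Theorem 3.1.** *Let $T$ be any set. Suppose that $P\subset[0,R]^n$ and that, for every $\delta\in\,]0,1]$, the set $P$ can be covered by at most $K\delta^{-k}$ cubes of side $\delta$. Then, for $0<\varepsilon\le1/2$,*
$$\mu(\varepsilon)\le\begin{cases}C\varepsilon^{-D},&\text{if } k+1 \text{ does not divide } n-1,\\ C\varepsilon^{-D}\log(1/\varepsilon),&\text{otherwise,}\end{cases}$$
*where $C$ depends only on $n,k,K$ and $R$.*

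We encode a minimal grid solution by its binary digits. Leading digits are saved on groups of coordinates in which the solution is close to a corner. Trailing digits are saved in coordinates that can be computed from the others.

*Proof.* Let $N=2^L$ be the least power of $2$ with $N\ge(R+1)/\varepsilon$. Rounding coordinatewise, put
$$Q:=\{\lceil q/\varepsilon\rceil:q\in P\}\cup\{N(\mathbf 1-e^i):i\in I\}.$$
The $n$ added points are the dummy points of [9]. For $x\in\mathbb Z^n_+$ we have $\varepsilon x\in F$ if and only if no $q\in Q$ satisfies $q>x$. Let $X$ be the set of minimal such $x$. Then $|X|=\mu(\varepsilon)$ and $X\subset\{0,\dots,N-1\}^n$. By hypothesis,
$$Q\text{ is covered by }O(2^{k(L-h)})\text{ cubes of side }2^h,\qquad h=0,\dots,L.\tag{3.1}$$

*i) Witnesses.* Fix $x\in X$. For each $i$ there is $q^i\in Q$ with
$$q^i_i=x_i,\qquad q^i_j>x_j\quad(j\ne i).$$
Indeed, if $x_i>0$ we take $q^i>x-e^i$, and if $x_i=0$ we take a dummy point. Whenever $x_j\le y_j<q^i_j$ for all $j\ne i$, we have
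$$x_i=\max\{q_i:q\in Q,\ q_j>y_j\text{ for all }j\ne i\},\tag{3.2}$$
because $q^i$ is admissible and no $q\in Q$ satisfies $q>x$. Define
$$S_i(h):=\{j\in I:q^i_j-x_j<2^h\},\qquad h=0,\dots,L.$$
These sets increase with $h$, and $S_i(0)=\{i\}$.

*ii) Blocks.* Put $I_0=I$. Given $I_l$, let $h_l$ be the largest $h\in\{0,\dots,L\}$ such that
$$|S_i(h)\cap I_l|\le k+1\quad\text{for all }i\in I.\tag{3.3}$$
If $h_l=L$, stop and put $m=l$. Otherwise choose an index $i$ and a *block* $B_l\subset S_i(h_l+1)\cap I_l$ with $k+2$ elements, and put $I_{l+1}=I_l\setminus B_l$. Thus
$$h_0\le h_1\le\dots\le h_m=L,\qquad |I_l|=n-l(k+2).$$

For $l<m$, the vector $x_{B_l}$ is within $2^{h_l+1}$ of $Q_{B_l}$. By (3.1), once $B_l$ and $h_l$ are given,
$$(\lfloor x_j/2^{h_l}\rfloor)_{j\in B_l}\text{ has }O(2^{k(L-h_l)})\text{ possible values.}\tag{3.4}$$

*iii) Pivots.* Put $r_l=\lceil|I_l|/(k+1)\rceil$ for $l\le m$, and $r_{m+1}=0$. We choose *pivots* $i_1,\dots,i_{r_0}$ in this order. If $r_{l+1}<\beta\le r_l$, set $H_\beta=h_l$ and take
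$$i_\beta\in I_l\setminus\bigcup_{\alpha<\beta}S_{i_\alpha}(h_l).\tag{3.5}$$
This is possible by (3.3), since $(\beta-1)(k+1)<|I_l|$. The pivots are distinct because $i\in S_i(h)$.

We claim that $x$ can be recovered after the last $H_\beta$ binary digits of every $x_{i_\beta}$ have been erased. Suppose that $x_{i_1},\dots,x_{i_{\alpha-1}}$ have been recovered. For $\beta>\alpha$, let $y_{i_\beta}$ be the number obtained by writing $1$ in all erased places of $x_{i_\beta}$. By (3.5),
$$x_{i_\beta}\le y_{i_\beta}<x_{i_\beta}+2^{H_\beta}\le q^{i_\alpha}_{i_\beta}.$$
For the remaining $j\ne i_\alpha$, the value $x_j$ is known and we put $y_j=x_j$. Now (3.2) gives $x_{i_\alpha}$. This proves the claim. The recovery uses $Q$, but no knowledge of the witnesses.

*iv) Counting one type.* Call the list consisting of $m$, the $h_l$, the blocks and the ordered pivots the *type* of $x$. Number the digits of each coordinate from $0$, the least significant, to $L-1$.

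No erased digit occurs in (3.4). Indeed, if a pivot chosen in $I_l$ belongs to a block $B_{l'}$, then $l'\ge l$. Its erased digits have positions below $h_l$, while those in (3.4) have positions at least $h_{l'}\ge h_l$.

Each vector in (3.4) consists of $(k+2)(L-h_l)$ digits. Therefore the number of $x\in X$ of a given type is $O(2^{nL-\Sigma})$, where
$$\Sigma=\sum_{l<m}2(L-h_l)+\sum_{l\le m}(r_l-r_{l+1})h_l=\sum_{l=0}^m s_l\,(h_l-h_{l-1}).$$
Here $h_{-1}=0$ and
$$s_l:=2l+r_l=l+\left\lceil\frac{n-l}{k+1}\right\rceil .$$

*v) Summing over the types.* We have $s_0=n-D$. Moreover, $s_{l+1}=s_l$ if $k+1$ divides $n-l-1$, and $s_{l+1}=s_l+1$ otherwise. Let $c=1$ if $k+1$ divides $n-1$, and $c=0$ if not. Since $k+1$ cannot divide two consecutive integers, $s_l\ge s_0+1$ for $l>c$. Hence
$$\Sigma\ge(n-D)L+(L-h_c),$$
where $h_1:=L$ if $m=0$. There are $O((L+1)^c(j+1)^n)$ types with $L-h_c=j$, so
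$$|X|=O\Big(N^D(L+1)^c\sum_{j\ge0}(j+1)^n2^{-j}\Big)=O\big(N^D(L+1)^c\big).$$
As $N<2(R+1)/\varepsilon$, the proof is complete. □

**Corollary 3.2.** *If $T=[0,1]^k$ and $\sigma$ is Lipschitz, then $\nu(\varepsilon)$ and $\mu(\varepsilon)$ satisfy the bound of Theorem 3.1, with $C$ depending on $\sigma$.*

*Proof.* The corner map is Lipschitz, so $P$ satisfies the covering hypothesis. Now use (2.2). □

**Remark 3.3.** For $k=1$ the logarithm is unnecessary, by the bound for finite systems applied to $Q$. We do not know whether it can be removed for Lipschitz systems with $k\ge2$.

## 4 Stability of the Exponent

The exponent $D$ is optimal, and small $C^1$ perturbations of the coefficients cannot always lower it.

**Theorem 4.1.** *There is a non-empty open set $\mathcal U\subset\Theta^1$ such that every $\sigma\in\mathcal U$ satisfies*
$$\liminf_{\varepsilon\to0}\varepsilon^D\nu(\varepsilon)>0\qquad\text{and}\qquad\dim_H\operatorname{Min}F\ge D.$$

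*Proof.* *i) The set $\mathcal U$.* By (1.1), we can split $I$ into $n-D$ non-empty sets $B_l$ with at most $k+1$ elements each. For each $l$, choose vectors $v_j\in\mathbb R^k$, $j\in B_l$, with sum zero and with every proper subfamily linearly independent. For $i\in B_l$, choose $d^i\in\mathbb R^k$ with $v_j\cdot d^i=2$ for all $j\in B_l\setminus\{i\}$.

Fix distinct interior points $t^l$ of $T$, and define
$$p^l_j(t)=\begin{cases}2+v_j\cdot(t-t^l)-\|t-t^l\|_2^2,&j\in B_l,\\ 3,&j\notin B_l.\end{cases}$$
Take smooth functions $\chi_l:T\to[0,1]$ with disjoint supports, such that $\chi_l=1$ near $t^l$ and $p^l>\mathbf 0$ on the support of $\chi_l$. Put
$$\bar p=\sum_l\chi_lp^l+\Big(1-\sum_l\chi_l\Big)\mathbf 1 .$$
Averaging over $j\in B_l$ shows that $\min_j\bar p_j(t)<2$ unless $t$ is one of the $t^l$.

Choose closed balls $T_l\subset\operatorname{int}T$, centered at $t^l$, so small that $\chi_l=1$ on $T_l$ and that $p=\bar p$ satisfies
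$$\nabla p_j\cdot d^i>1\ \text{ on }T_l,\qquad i,j\in B_l,\ i\ne j.\tag{4.1}$$
By compactness there is $\eta\in\,]0,1/8]$ with $\min_j\bar p_j\le2-4\eta$ outside the balls. Let $\mathcal U$ consist of the systems whose corner map satisfies (4.1) and $\max_t\|p(t)-\bar p(t)\|<\eta$. This set is open and non-empty.

*ii) A family of solutions.* Let $\sigma\in\mathcal U$. For $\|y-2\cdot\mathbf 1\|<\eta$ put
$$\lambda_l=\max_{t\in T_l}\min_{j\in B_l}(p_j(t)-y_j),\qquad x_j=y_j+\lambda_l\quad(j\in B_l).$$
The maximum is $0$ for $p=\bar p$ and $y=2\cdot\mathbf 1$. Hence $|\lambda_l|<2\eta$ and $\|x-2\cdot\mathbf 1\|<3\eta$. The inequality $p(t)>x$ fails on $T_l$ by the definition of $\lambda_l$, and outside the balls by the choice of $\eta$. So $x\in F$.

Let $X$ be the set of all these points $x$. The vectors $x$ and $y$ have the same orthogonal projection onto the $D$-dimensional space $\{z:\sum_{j\in B_l}z_j=0\text{ for all }l\}$. Thus the projection of $X$ contains a $D$-dimensional ball.

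*iii) Minimality.* We claim that there are $C,\varepsilon_0>0$ such that
$$x\in X,\quad z\in F,\quad z\le x+\varepsilon\mathbf 1,\quad 0<\varepsilon\le\varepsilon_0\quad\Longrightarrow\quad\|z-x\|\le C\varepsilon .\tag{4.2}$$
Let $i\in B_l$, let $t$ attain $\lambda_l$, and put $t'=t+\varepsilon d^i$. For small $\varepsilon$, uniformly in $x$, we have $t'\in T$ and $p_j(t')>x_j+\varepsilon\ge z_j$ for all $j\ne i$. For $j\in B_l$ this follows from $p_j(t)\ge x_j$ and (4.1), which persists near $T_l$. For $j\notin B_l$ it follows from $p_j(t)-x_j\ge1/2$. Since $z\in F$, we get $z_i\ge p_i(t')\ge x_i-C\varepsilon$, and (4.2) follows.

Letting $\varepsilon\to0$ in (4.2) gives $X\subset\operatorname{Min}F$. Also by (4.2), $X$ is covered by $\nu(\varepsilon)$ balls of radius $C\varepsilon$. Both assertions now follow from ii). □

## 5 Dimension for Analytic and Generic Systems

A minimal solution need not satisfy an estimate like (4.2), so Theorem 3.1 does not bound the dimension of $\operatorname{Min}F$. Nevertheless, its smooth parts have dimension at most $D$.

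**Theorem 5.1.** *If $\sigma$ is Lipschitz, every $C^1$ submanifold $M\subset\operatorname{Min}F$ has dimension at most $D$.*

*Proof.* Passing to a non-empty open part of $M$, we may assume that each map $x\mapsto x_S$ has constant rank $\operatorname{rk}S$ on $M$. The set $Z(i,S,\rho)\cap M$ is null in $M$ in each of the following cases.

i) $\operatorname{rk}S>k$. Then $k+1$ of the coordinates in $S$ form part of a local coordinate system of $M$. The projection of $P\cup\{\mathbf 0\}$ onto them is null in $\mathbb R^{k+1}$, because $p$ is Lipschitz. Fubini's theorem applies.

ii) $\operatorname{rk}S>\operatorname{rk}(S\setminus\{i\})$. Choose $J\subset S\setminus\{i\}$ with $|J|=\operatorname{rk}J=\operatorname{rk}(S\setminus\{i\})$. Then $(x_J,x_i)$ is part of a local coordinate system in which $x_{S\setminus\{i\}}$ depends only on $x_J$. On $Z(i,S,\rho)$ the coordinate $x_i$ is therefore a function of $x_J$, and Fubini's theorem applies again.

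Take $x\in M$ outside these countably many null sets. By Lemma 2.3, every $i$ belongs to some $S$ with $\operatorname{rk}S=\operatorname{rk}(S\setminus\{i\})\le k$. On the tangent space at $x$, the $i$-th coordinate is thus a linear combination of at most $k$ others. This gives a normal vector whose support contains $i$ and has at most $k+1$ elements.

A maximal independent subfamily of these $n$ normal vectors has at most $n-\dim M$ members, and their supports still cover $I$. Hence $(k+1)(n-\dim M)\ge n$. □

**Corollary 5.2.** *If $\sigma$ is analytic, then $\dim_H\operatorname{Min}F\le D$. Equality holds for the analytic systems in $\mathcal U$.*

*Proof.* The set $\operatorname{Min}F$ is definable in the o-minimal structure $\mathbb R_{\rm an}$, so it is a finite union of $C^1$ submanifolds [5]. Apply Theorems 5.1 and 4.1. □

**Theorem 5.3.** *For $r=1,2,\dots,\infty$, the inequality $\dim_H\operatorname{Min}F\le D$ holds on a dense $G_\delta$ subset of $\Theta^r$.*

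*Proof.* Let $V(p)$ be the set of those $x\in F$ such that, for each $i$ with $x_i>0$, some $t\in T$ satisfies $p(t)\ge x$ and $p_i(t)=x_i$. By Lemma 2.3, $\operatorname{Min}F\subset V(p)$. Since $T$ is compact, $V$ is locally bounded and has a closed graph with respect to uniform convergence. Hence $V$ is upper semicontinuous.

For each $m$, consider the systems for which $V(p)$ is covered by open balls $U_j$ with $\sum_j(\operatorname{diam}U_j)^{D+1/m}<1/m$. They form an open set. The intersection of these open sets consists of the systems with $\dim_HV(p)\le D$, and it remains to prove that it is dense.

Let $\Pi$ be the set of polynomial maps of degree at most $N$ that are positive on $T$, where $N\ge2n-1$. It is open and semialgebraic in a finite-dimensional space. The set
$$W=\{(p,x):p\in\Pi,\ x\in V(p)\}$$
is semialgebraic, and we claim that
$$\dim W\le\dim\Pi+D.\tag{5.1}$$

Let $(p,x)\in W$ and $J=\{i:x_i>0\}$. There are at most $n$ distinct points $t^l$ with $p(t^l)\ge x$ such that the sets $S_l=\{j:p_j(t^l)=x_j\}$ are non-empty and cover $J$. Put $n_l=|S_l|$, and let $t^l$ lie in the relative interior of a face of $T$ of dimension $k_l$. The derivative of $p_{S_l}$ along that face has rank less than $n_l$ at $t^l$. Otherwise, a small displacement of $t^l$ would give $p(t)>x$.

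Fix $J$, the sets $S_l$ and the faces, for which there are finitely many choices. The variables $x$ and $t^l$ then range over a set of dimension at most $|J|+\sum_lk_l$. Values and gradients of a polynomial of degree at most $N$ can be prescribed freely at $n$ distinct points. Hence, for fixed $x$ and $t^l$, the equations $p_{S_l}(t^l)=x_{S_l}$ and the rank conditions have codimension
$$\sum_l\big(n_l+\max\{k_l-n_l+1,0\}\big)$$
in the space of polynomial maps. By the fiber dimension formula for semialgebraic sets [4, Chapter 4], the corresponding part of $W$ has dimension at most
$$\dim\Pi+|J|-\sum_l\max\{n_l-k_l,1\}.$$
Now $\max\{n_l-k_l,1\}\ge n_l/(k+1)$ and $\sum_ln_l\ge|J|$. The last display is therefore an integer not exceeding $\dim\Pi+kn/(k+1)$, which proves (5.1).

By the same formula, the set of $p\in\Pi$ with $\dim V(p)>D$ has empty interior. Polynomials are dense in $C^r$, and $p$ can be perturbed with $b$ fixed by taking $a_{ti}=b_t/p_i(t)$. Density follows. □

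## 6 The Worst Case for Smooth Systems

We now show that analyticity cannot be replaced by $C^\infty$ smoothness in Corollary 5.2. The antichain bound $\dim_H\operatorname{Min}F\le n-1$ always holds [6]. With one parameter it can be lowered by one.

**Proposition 6.1.** *If $k=1$, $n\ge3$ and $\sigma$ is Lipschitz, then $\dim_H\operatorname{Min}F\le n-2$.*

*Proof.* By Lemma 2.3, it suffices to treat each of the countably many sets $X=\operatorname{Min}F\cap\bigcap_iZ(i,S_i,\rho^i)$.

i) Some $S_i$ has at least three elements. Then $x_{S_i}$ lies on a Lipschitz curve or is zero, and at most $n-3$ coordinates remain.

ii) Some $S_i$ equals $\{i\}$. Then $x_i$ is constant on $X$, and the other coordinates form an antichain in $\mathbb R^{n-1}$.

iii) Every $S_i$ is a pair $\{i,i'\}$, so $x_i$ is a monotone function of $x_{i'}$ on $X$. The joint graph of finitely many monotone functions of one variable is a Lipschitz image of a subset of $\mathbb R$. Indeed, after changes of sign it is totally ordered, and the sum of the coordinates is a parameter.

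As $n\ge3$, there are two different pairs $S_i$ and $S_j$. If they are disjoint, they give two such graphs, and $n-4$ coordinates remain. If they meet, two of their three coordinates are monotone functions of the third, and $n-3$ coordinates remain.

In every case $\dim_HX\le n-2$. □

The examples rest on two lemmas about the Cantor space $\Omega=\{0,1\}^{\mathbb N}$.

**Lemma 6.2.** *For every $d\ge1$ there are continuous injections $f_1,\dots,f_d:\Omega\to[0,1]$ such that $(f_1,\dots,f_d)(\Omega)$ has Hausdorff dimension $d$.*

*Proof.* We prescribe the binary digits of $f_i(\omega)$. For $l\ge2$, write $0,1,\omega_{l-1}$ in positions $l^2,l^2+1,l^2+2$. In the $j$-th remaining position write $\omega_{(j-1)d+i}$. These expansions are not eventually constant, so each $f_i$ is injective, and it is clearly continuous.

The image of the fair coin measure gives mass at most $2^{-d(m-3\sqrt m)}$ to each dyadic cube of side $2^{-m}$. The mass distribution principle [7] gives the dimension. □

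**Lemma 6.3.** *Given finitely many continuous injections $f_j:\Omega\to[0,1]$, there are a continuous injection $u:\Omega\to[0,1]$ and functions $\varphi_j\in C^\infty(\mathbb R)$ with the following property. For all $j$, $\omega$ and $\delta>0$, some $v\in\,]f_j(\omega)-\delta,f_j(\omega)[$ satisfies $\varphi_j(v)=u(\omega)$.*

*Proof.* Fix $j$. For a binary word $w$ of length $m\ge1$, let $c_w$ be the minimum of $f_j$ over the sequences that begin with $w$. The set $f_j(\Omega)$ is nowhere dense, so we can choose points
$$\xi^0_w,\ \xi^1_w\in\,]c_w-2^{-m},c_w[\,\setminus f_j(\Omega),$$
all of them distinct. Let $K_j$ be $f_j(\Omega)$ together with these points. Define $\theta_j:K_j\to\Omega$ by
$$\theta_j(f_j(\omega))=\omega,\qquad\theta_j(\xi^0_w)=w000\ldots,\qquad\theta_j(\xi^1_w)=w111\ldots$$
As $m\to\infty$, the added points of the graph of $\theta_j$ approach the compact graph of $f_j^{-1}$. So the graph of $\theta_j$ is compact, whence $K_j$ is compact and $\theta_j$ is continuous. The $m$-th digit of $\theta_j$ thus splits $K_j$ into two disjoint compact sets, and it extends to a compactly supported smooth function $\psi_{j,m}$.

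Choose $\varepsilon_m>0$ with $\varepsilon_1\le1/2$, $\varepsilon_{m+1}\le\varepsilon_m/3$ and $\varepsilon_m\|\psi_{j,m}\|_{C^m}\le2^{-m}$ for all $j$. Put
$$u(\omega)=\sum_m\varepsilon_m\omega_m,\qquad\varphi_j=\sum_m\varepsilon_m\psi_{j,m}.$$
Then $u$ is a continuous injection, $\varphi_j$ is smooth, and $\varphi_j=u\circ\theta_j$ on $K_j$.

If $\omega$ begins with $w$, then $\varphi_j(\xi^0_w)\le u(\omega)\le\varphi_j(\xi^1_w)$. So $\varphi_j$ takes the value $u(\omega)$ between these two points. Both lie below $f_j(\omega)$ and tend to it as the length of $w$ grows. □

**Theorem 6.4.** *Let $n\ge3$. The maximum of $\dim_H\operatorname{Min}F$ over $\Theta^\infty$, and also over all Lipschitz systems, is $n-2$ if $k=1$ and $n-1$ if $k\ge2$.*

*Proof.* Only the smooth examples remain to be constructed. If $k\ge2$, take $u,f_3,\dots,f_n$ from Lemma 6.2. If $k=1$, take $f_3,\dots,f_n$ from Lemma 6.2, and then $u$ and the $\varphi_j$ from Lemma 6.3. The points
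$$z(\omega)=(u(\omega),-u(\omega),f_3(\omega),\dots,f_n(\omega)),\qquad\omega\in\Omega,$$
form a set of at least the required dimension. We place a translate of this set in $\operatorname{Min}F$.

*i) The corners.* For $j\ge3$, the set $\{(u(\omega),v):\omega\in\Omega,\ v\ge f_j(\omega)\}$ is closed in the $(y,v)$-plane. It is therefore the zero set of a smooth function $w_j\ge0$ with $|\partial w_j/\partial y|\le1$, obtained as a rapidly convergent sum of bump functions.

Let $q^j(y,v)\in\mathbb R^n$ have first two coordinates $y+w_j(y,v)$ and $-y+w_j(y,v)$, have $j$-th coordinate $v$, and have all other coordinates equal to $2$. Put also $q^2(y,v)=(y,-y,2,\dots,2)$. Then
$$q^j(y,v)>z(\omega)\quad\text{never holds.}\tag{6.1}$$
This is clear for $j=2$. For $j\ge3$, the inequality would give $v>f_j(\omega)$ and $|y-u(\omega)|<w_j(y,v)$. But then $w_j(u(\omega),v)=0$, which contradicts the bound on the derivative.

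On the other hand, for $0<\delta<1$,
$$\begin{aligned}q^2(u(\omega)-\delta/2,0)&>z(\omega)-\delta e^1,\\ q^2(u(\omega)+\delta/2,0)&>z(\omega)-\delta e^2,\\ q^j(u(\omega),v)&>z(\omega)-\delta e^j\qquad\text{if } j\ge3\text{ and } f_j(\omega)-\delta<v<f_j(\omega).\end{aligned}\tag{6.2}$$
The last line uses $w_j(u(\omega),v)>0$, which holds because $u$ is injective.

*ii) The system.* For $j=2,\dots,n$, take smooth functions $\chi_j:[0,1]\to[0,1]$ with disjoint supports, each equal to $1$ on a non-degenerate closed interval. Let $\tau_j$ be an affine function mapping that interval onto $[-1,2]$. Put $\gamma_2(t)=(\tau_2(t_1),0)$ and, for $j\ge3$,
$$\gamma_j(t)=\begin{cases}(t_2,\tau_j(t_1)),&k\ge2,\\ (\varphi_j(\tau_j(t_1)),\tau_j(t_1)),&k=1.\end{cases}$$
Let $R\ge1$ bound all the norms $\|q^j(\gamma_j(t))\|$ on $T$, and consider the smooth positive corner map
$$p(t)=\mathbf 1+\sum_{j=2}^n\chi_j(t_1)\big(R\mathbf 1+q^j(\gamma_j(t))\big).$$

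For each $t$ we have $p(t)\le(R+1)\mathbf 1+q^j(\gamma_j(t))$ for some $j$. By (6.1), the point $x=(R+1)\mathbf 1+z(\omega)$ belongs to $F$.

For each $i\in I$ and $\delta\in\,]0,1[$, the set $P-(R+1)\mathbf 1$ contains a point satisfying the corresponding inequality in (6.2). When $k=1$ and $i\ge3$, this is Lemma 6.3, and in the other cases it is immediate. Hence $x-\delta e^i\notin F$, and $x\in\operatorname{Min}F$. □

**Remark 6.5.** These maxima exceed $D$ when $k=1$ and $n\ge5$, and when $2\le k\le n-2$. The excess is unstable, since arbitrarily small $C^\infty$ perturbations remove it by Theorem 5.3. It also has no effect on the approximation bound, since Corollary 3.2 applies to these systems too.

## References

[1] N. Amenta, D. Attali and O. Devillers, A tight bound for the Delaunay triangulation of points on a polyhedron, *Discrete Comput. Geom.* 48 (2012) 19–38.

[2] D. Bayer, I. Peeva and B. Sturmfels, Monomial resolutions, *Math. Res. Lett.* 5 (1998) 31–46.

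[3] J.-D. Boissonnat, M. Sharir, B. Tagansky and M. Yvinec, Voronoi diagrams in higher dimensions under certain polyhedral distance functions, *Discrete Comput. Geom.* 19 (1998) 485–519.

[4] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[5] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996) 497–540.

[6] K. Engel, T. Mitsis, C. Pelekis and C. Reiher, Projection inequalities for antichains, *Israel J. Math.* 238 (2020) 61–90.

[7] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, Wiley, Chichester, 1990.

[8] H. Kaplan, N. Rubin, M. Sharir and E. Verbin, Efficient colored orthogonal range counting, *SIAM J. Comput.* 38 (2008) 982–1011.

[9] K. Klamroth, R. Lacour and D. Vanderpooten, On the representation of the search region in multi-objective optimization, *European J. Oper. Res.* 245 (2015) 767–778.

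[10] M.A. López, A.M. Rubinov and V.N. Vera de Serio, Stability of semi-infinite inequality systems involving min-type functions, *Numer. Funct. Anal. Optim.* 26 (2005) 81–112. (The min-type counterpart of [11].)

[11] M.A. López and V.N. Vera de Serio, Stability of inequality systems involving max-type functions, *Pacific J. Optim.* 3 (2007) 361–378.

[12] C.H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, in *Proc. 41st IEEE Symposium on Foundations of Computer Science*, 2000, pp. 86–92.

[13] A.M. Rubinov, *Abstract Convexity and Global Optimization*, Kluwer Academic Publishers, Dordrecht, 2000.

[14] H. Tuy, Monotonic optimization: problems and solution approaches, *SIAM J. Optim.* 11 (2000) 464–494.
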